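\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{f}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sts}{S^{\mathrm{ts}}}

\title{Worst-Case Sum-Rate Maximization Under Bounded Channel Uncertainty: Tight Approximability at Fixed Relative Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
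\maketitle

\begin{abstract}
We study power allocation in a $Q$-user frequency-selective Gaussian interference channel with interference treated as noise. With exactly known gains, the maximum sum-rate is NP-hard to approximate within $Q^{1-\gamma}$ for any $\gamma>0$. We show that bounded uncertainty removes this obstacle for the worst-case sum-rate. Suppose that the cross gains at each receiver and frequency range over a Euclidean ball whose radius is at least $1/\kappa$ times the largest norm in the ball. For fixed $\kappa$ and $\delta>0$, we give a centralized polynomial-time algorithm that attains a fraction $1-1/e-\delta$ of the optimal worst-case sum-rate, for any number of users and frequencies. The fraction improves to $1-\delta$ if the number of frequencies is fixed, or if time-sharing is allowed and no spectral mask exceeds the user's power budget. We also prove matching lower bounds. Unless $\mathrm{P}=\mathrm{NP}$, no constant above $1-1/e$ is attainable for every fixed $\kappa$. Under the exponential time hypothesis, the factor $\kappa^2$ in the exponent of the running time of our $(1-\delta)$-approximation cannot be reduced to $\kappa^{2-\gamma}$.
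\end{abstract}

\section{Introduction}\label{sec:intro}

When several links share a band, each must divide a power budget among the frequencies while disturbing the others. Choosing these powers to maximize the total rate is the basic problem of spectrum management. It is nonconvex, and no known globally optimal method runs in time polynomial in the number of users. Practical systems therefore rely on local methods such as iterative waterfilling \cite{yu02}, whose outcome can be far from optimal.

The gains on which all these methods depend are only estimates. Anandkumar, Anandkumar, Lambotharan and Chambers \cite{source} placed the cross gains of each receiver in a Euclidean ball and let each user maximize its worst-case rate. They observed that uncertainty can be useful, since cautious users avoid one another and may reach a better equilibrium. They compared this equilibrium with the social optimum in two-user cases where the optimum is known. With many users, the optimum itself appears to be out of reach. We show that the same uncertainty also helps in finding it, when welfare is measured by the users' worst-case rates.

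We ask three questions. i) For an arbitrary number of users, what fraction of the best guaranteed sum-rate can be found in polynomial time? ii) How does the answer depend on the number of frequencies? iii) How quickly does the difficulty return as the channel estimates become more precise?

\subsection{Summary of Main Results}

The answers depend on one parameter, the relative \emph{precision} $\kappa$ of the estimates. For the spherical model of \cite{source}, $\kappa$ is one plus the largest ratio between the norm of a nominal gain vector and the radius of its ball. Our algorithms also apply to ellipsoids and other sets that contain a ball of comparable relative size (Definition~\ref{def:kappa}). Below, $n$ is the input length, $N$ is the number of frequencies, and the objective is the worst-case weighted sum-rate.

First, we find a $(1-\delta)$-optimal allocation in time $n^{O(N\kappa^2/\delta^2)}$ (Theorem~\ref{th:fixedN}). This requires no weak-interference, symmetry, geometric or statistical assumption.

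Second, we remove $N$ from the exponent (Theorem~\ref{th:allN}). In time $n^{O(\kappa^2/\delta^2)}$ we attain a fraction $1-1/e-\delta$ of the optimum. If time-sharing is allowed, with masks no larger than the budgets, we attain $1-\delta$. Discarding the nominal gains would cost a factor of up to $\kappa$, whereas these ratios do not depend on $\kappa$. Any fixed relative radius, however small, therefore changes the attainable fraction from $Q^{-1+o(1)}$ to an absolute constant.

Third, we prove that these results are tight in three respects (Theorems~\ref{th:e} and~\ref{th:kappa}). Beating $1-1/e$ by a fixed amount is NP-hard for some constant $\kappa$. The exponent $\kappa^2$ of the approximation scheme is essentially optimal under the exponential time hypothesis. Finally, in the spherical model with $\kappa$ of order $Q^b$, $0<b\le1$, the best polynomial-time factor is $\kappa^{1\pm o(1)}$ unless $\mathrm P=\mathrm{NP}$.

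The reason for the positive results is that uncertainty puts a floor under the worst-case interference. A receiver then needs its interference to be predicted only to within a small fraction of that floor. An adequate prediction for all receivers can be reached after a number of corrections that does not depend on $Q$.

\subsection{Related Work}

Luo and Zhang \cite{luo08} proved that sum-rate maximization is NP-hard by a reduction from independent set. Further cases were classified in \cite{hayashi,liu}. Optimal spectrum balancing \cite{osb,yului} separates the frequencies by duality, but searches each one in time exponential in $Q$. Monotonic optimization \cite{mapel} likewise has no polynomial bound in $Q$. Performance guarantees are known for frequency-division allocations over a continuous spectrum \cite{luo09}, for gains generated by a metric \cite{kesselheim}, and asymptotically for random fading \cite{bistritz}.

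Work on robust power control \cite{source,yang,setoodeh,gohary} has concentrated on equilibria, convex formulations and distributed algorithms. We know of no earlier polynomial-time approximation guarantee for the global worst-case sum-rate in the model of \cite{source}.

Several of our tools are borrowed. The correction step is a perceptron update \cite{novikoff}. Enumerating a bounded sequence of such updates is related to margin-based learning \cite{bendavid} and core-set algorithms \cite{badoiu}, and in spirit to approximation schemes for dense problems \cite{akk}. The added difficulty here is that the allocation computed from a prediction must also generate the predicted interference. We resolve this with a projection step that decreases the same potential as the corrections. The frequencies are coupled by the usual dual subgradient method \cite{yului,neely}. Our rounding follows arguments for assignment problems and correlation gaps \cite{fleischer,yan}. The $1-1/e$ lower bound starts from a theorem of Chan \cite{chan}.

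\subsection{Paper Outline}

Section~\ref{sec:model} gives the model and Section~\ref{sec:form} the optimization problems. Section~\ref{sec:alg} develops the algorithms. Section~\ref{sec:limits} states the lower bounds, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{System Model and Preliminaries}\label{sec:model}

\subsubsection*{Notations used}
Vectors are in boldface, and $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Euclidean inner product and norm. The vector $\bu_{-q}$ is $\bu$ without its $q$-th entry. Inequalities and $(\cdot)^+=\max(0,\cdot)$ act entrywise. Logarithms are natural.

There are $Q\ge2$ users and $N$ frequency bins. User $q$ puts power $p_q(k)$ in bin $k$. We write $\bp(k)\in\mathbb R^Q$ for the powers in that bin and $\bp\in\mathbb R^{QN}$ for the whole allocation. The admissible set is
\begin{equation*}
\cP=\Big\{\bp:\ 0\le p_q(k)\le p_q^{\max}(k),\ \sum_k p_q(k)\le P_q\Big\}.
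\end{equation*}
We assume throughout that $0<p_q^{\max}(k)\le P_q$. Lowering a larger mask to $P_q$ does not change $\cP$.

Noise and cross gains are normalized by the direct gain. Receiver $q$ has noise $\sigma_q^2(k)>0$ in bin $k$. Its vector $\bg$ of cross power gains lies in a nonempty compact set $\cF_q(k)\subset\mathbb R_+^Q$ whose members all have $f_q=0$. Its worst-case noise plus interference is
\begin{equation}\label{eq:Phi}
\Phi_{qk}(\bp)=\sigma_q^2(k)+\max_{\bg\in\cF_q(k)}\ip{\bg}{\bp(k)}.
\end{equation}
This function is nondecreasing in $\bp$.

\begin{defn}\label{def:kappa}
An instance has \emph{precision} $\kappa\ge1$ if it comes with numbers $\epsilon_q(k)>0$ such that, for all $q$ and $k$,
\begin{align}
\max_{\bg\in\cF_q(k)}\ip{\bg}{\bu}&\ge\epsilon_q(k)\|\bu_{-q}\|&&\forall\,\bu\ge\mathbf0,\label{eq:floor}\\
\|\bg\|&\le\kappa\,\epsilon_q(k)&&\forall\,\bg\in\cF_q(k).\label{eq:ceil}
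\end{align}
\end{defn}

In the \emph{spherical model} of \cite{source}, $\cF_q(k)$ consists of the nonnegative gain vectors within distance $\epsilon_q(k)$ of a nominal vector $\bF_q(k)\ge\mathbf0$. Then, for $\bp\ge\mathbf 0$,
\begin{equation}\label{eq:sphere}
\Phi_{qk}(\bp)=\sigma_q^2(k)+\ip{\bF_q(k)}{\bp(k)}+\epsilon_q(k)\|\bp_{-q}(k)\|,
\end{equation}
and any $\kappa\ge1+\max_{q,k}\|\bF_q(k)\|/\epsilon_q(k)$ is a valid precision. Every set that contains such a ball also satisfies \eqref{eq:floor}. The shapes may differ between receivers and between bins.

All data are rational, and $n\ge QN$ is their total length. We assume that the linear maximization in \eqref{eq:Phi} can be solved for $\bp\ge\mathbf 0$ in time polynomial in $n$ and the number of bits required. For \eqref{eq:sphere} it has a closed form. Logarithms and square roots are evaluated to polynomially many bits, and the resulting exponentially small errors are absorbed in the stated tolerances.

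\section{Sum-Rate Maximization Formulation}\label{sec:form}

\subsection{Nominal Problem -- No Channel Uncertainty}

If every $\cF_q(k)$ is a single point, then $\log(1+p_q(k)/\Phi_{qk}(\bp))$ is the usual rate of user $q$ in bin $k$. Maximizing the sum of these rates is NP-hard to approximate within $Q^{1-\gamma}$, even for $N=1$. This follows from the independent-set encoding of \cite{luo08} and the bound of \cite{zuckerman}. A proof is included in Theorem~\ref{th:kappa}.

\subsection{Robust Problem -- With Channel Uncertainty}

For weights $w_q\ge0$, not all zero, define
\begin{equation*}
S(\bp)=\sum_{q,k}w_q\log\Big(1+\frac{p_q(k)}{\Phi_{qk}(\bp)}\Big),\qquad S^*=\max_{\bp\in\cP}S(\bp).
\end{equation*}
The allocation $\bp$ delivers at least $S(\bp)$ on every admissible channel. With unit weights and \eqref{eq:sphere}, $S$ is the sum of the payoffs in the robust game of \cite{source}.

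A \emph{time-sharing allocation} is a finitely supported distribution on allocations that obey the masks, with the budgets required only on average. Let $\Sts\ge S^*$ be the supremum of the mean of $S$ over these distributions.

We scale the weights so that the largest of the numbers $w_q\log(1+p_q^{\max}(k)/\sigma_q^2(k))$ lies in $[1,2]$. Then
\begin{equation}\label{eq:range}
S^*\ge1,\qquad S(\bp)\le2QN
\end{equation}
for every $\bp$ that obeys the masks. We also use the concavity bound
\begin{equation}\label{eq:conc}
\log(1+ca)\ge c\log(1+a),\qquad a\ge0,\ \ 0\le c\le1.
\end{equation}

\section{Approximation of the Robust Optimum}\label{sec:alg}

\subsection{Search by Forecast and Correction}

To allow the bins to be coupled later, we include prices $\bl\in\mathbb R_+^{QN}$ and put $L(\bp)=S(\bp)-\ip{\bl}{\bp}$. Fix a tolerance $\theta\in(0,1/2]$ and let
\[
\rho=\theta/(6\kappa).
\]

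A \emph{scale} $s$ specifies, for each bin $k$, a user $j_k$ and two powers of two $T_k\ge T_k'$. Put $s_r(k)=T_k$ if $r=j_k$ and $s_r(k)=T_k'$ otherwise, and define
\begin{equation*}
\|\bu\|_s^2=\sum_{r,k}\frac{u_r(k)^2}{s_r(k)^2},\qquad
\ell_{qk}=\kappa\,\epsilon_q(k)\max_{r\ne q}s_r(k).
\end{equation*}
Let $\ip{\cdot}{\cdot}_s$ be the corresponding inner product. A scale \emph{fits} an allocation $\bx$ with positive entries if, in each bin, $j_k$ has the largest power and
\begin{gather*}
\|\bx(k)\|\le T_k<2\|\bx(k)\|,\\
\|\bx_{-j_k}(k)\|\le T_k'<2\|\bx_{-j_k}(k)\|.
\end{gather*}
Two numbers are needed because the strongest user may see far less interference than the others.

A \emph{forecast} is any $\bz\in\mathbb R_+^{QN}$. Freezing the interference at the forecast value, with a margin, gives
\begin{equation*}
\widehat S(\bp,\bz)=\sum_{q,k}w_q\log\Big(1+\frac{p_q(k)}{\Phi_{qk}(\bz)+\rho\ell_{qk}}\Big),
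\end{equation*}
which is concave in $\bp$. For a target value $V$, the set
\begin{equation*}
\cK(\bz)=\big\{\bp\in\cP:(1+\theta)\widehat S(\bp,\bz)-\ip{\bl}{\bp}\ge V\big\}
\end{equation*}
is therefore compact and convex.

A forecast can be updated in two ways. A \emph{projection} replaces $\bz$ by the point of $\cK(\bz)$ nearest to it in $\|\cdot\|_s$. A \emph{correction at $(q,k)$} takes a worst-case vector $\bg\in\cF_q(k)$ for $\bz$ and replaces $\bz$ by $(\bz-\rho\bv)^+$, where
\begin{equation}\label{eq:v}
v_r(k)=s_r(k)^2f_r/\ell_{qk}
\end{equation}
and $\bv$ vanishes in the other bins.

\begin{lemma}\label{lem:key}
Let the instance have precision $\kappa$. Let $\bx\in\cP$ have positive entries, let $s$ fit $\bx$, and let $V\le L(\bx)$. For every forecast $\bz$:
\begin{enumerate}
\item Either some correction decreases $\|\bz-\bx\|_s^2$ by at least $\rho^2$, or $(1+\theta)\widehat S(\bx,\bz)\ge S(\bx)$ and hence $\bx\in\cK(\bz)$.
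\item Every $\bp\in\cK(\bz)$ with $\|\bp-\bz\|_s\le\rho$ satisfies
\begin{equation}\label{eq:success}
(1+\theta)S(\bp)-\ip{\bl}{\bp}\ge V.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Take any $\bg\in\cF_q(k)$ and define $\bv$ by \eqref{eq:v}. Since $f_q=0$, \eqref{eq:ceil} gives
\begin{equation}\label{eq:dual}
\|\bv\|_s\le1,\qquad \ip{\bg}{\bu(k)}=\ell_{qk}\ip{\bv}{\bu}_s\quad\forall\,\bu.
\end{equation}
Thus $\Phi_{qk}$ is $\ell_{qk}$-Lipschitz in $\|\cdot\|_s$. If $\|\bp-\bz\|_s\le\rho$, then $\Phi_{qk}(\bp)\le\Phi_{qk}(\bz)+\rho\ell_{qk}$ for all $q,k$. Hence $S(\bp)\ge\widehat S(\bp,\bz)$, which proves 2).

For 1), suppose first that $\Phi_{qk}(\bz)>\Phi_{qk}(\bx)+\rho\ell_{qk}$ for some $(q,k)$. Let $\bg$ be a worst-case vector for $\bz$. Then
\[
\ip{\bg}{\bz(k)-\bx(k)}\ge\Phi_{qk}(\bz)-\Phi_{qk}(\bx)>\rho\ell_{qk},
\]
so $\ip{\bv}{\bz-\bx}_s>\rho$ by \eqref{eq:dual}. Taking positive parts cannot increase the distance to $\bx\ge\mathbf0$. Therefore
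\[
\|(\bz-\rho\bv)^+-\bx\|_s^2\le\|\bz-\bx\|_s^2-2\rho^2+\rho^2.
\]

Suppose now that there is no such pair. For $q\ne j_k$ we have $\|\bx_{-q}(k)\|\ge\|\bx(k)\|/\sqrt2$. Together with the choice of $T_k'$, this shows that $\max_{r\ne q}s_r(k)\le3\|\bx_{-q}(k)\|$ for every $q$. By \eqref{eq:floor}, $\ell_{qk}\le3\kappa\Phi_{qk}(\bx)$. Hence
\[
\Phi_{qk}(\bz)+\rho\ell_{qk}\le\Phi_{qk}(\bx)+2\rho\ell_{qk}\le(1+\theta)\Phi_{qk}(\bx).
\]
Now \eqref{eq:conc} gives $(1+\theta)\widehat S(\bx,\bz)\ge S(\bx)$.
\end{proof}

When $\bx\in\cK(\bz)$, the projection $\bp$ satisfies
\begin{equation}\label{eq:pyth}
\|\bp-\bx\|_s^2\le\|\bz-\bx\|_s^2-\|\bp-\bz\|_s^2.
\end{equation}
So at every forecast, either the projection meets \eqref{eq:success}, or one of $QN+1$ updates decreases the squared distance to $\bx$ by at least $\rho^2$. At $\bz=\mathbf0$ this squared distance is at most $2N$, whatever the number of users. We do not know which update is right, but the sequences are short enough to try them all. Algorithm~\ref{alg:search} does so, with extra depth to allow for inexact arithmetic.

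\begin{algorithm}[t]
\caption{-- Forecast Search}\label{alg:search}
\begin{algorithmic}
\STATE \textbf{Input:} instance, prices $\bl$, tolerance $\theta$, scale $s$, target $V$
\STATE \textbf{Initialization:} $\mathcal Z_0=\{\mathbf0\}$, candidate list $\mathcal C=\{\mathbf0\}$
\FOR{$i=0$ to $\lceil16N/\rho^2\rceil$}
\STATE $\mathcal Z_{i+1}\leftarrow\emptyset$
\FORALL{$\bz\in\mathcal Z_i$}
\STATE Add the $QN$ corrections of $\bz$ to $\mathcal Z_{i+1}$.
\STATE Project $\bz$ approximately onto $\cK(\bz)$. If this returns a point of $\cP$, add it to $\mathcal Z_{i+1}$ and to $\mathcal C$.
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} $\mathcal C$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:oracle}
Let the instance have precision $\kappa$ and satisfy $S\le2QN$ on $\cP$. Let $\xi\in(0,1]$, and count $\bl$ in the input length $n$. In time $(QN)^{O(N\kappa^2/\theta^2)}(n/\xi)^{O(N)}$ one can find $\bp\in\cP$ with
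\[
(1+\theta)S(\bp)-\ip{\bl}{\bp}\ge\max_{\cP}L-\xi.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:oracle}.
\end{proof}

\begin{thrm}\label{th:fixedN}
For an instance of precision $\kappa$ and any $\delta\in(0,1)$, an allocation $\bp\in\cP$ with $S(\bp)\ge(1-\delta)S^*$ can be found deterministically in time $n^{O(N\kappa^2/\delta^2)}$.
\end{thrm}
\begin{proof}
Use Lemma~\ref{lem:oracle} with $\bl=\mathbf0$ and $\xi=\theta=1/\lceil2/\delta\rceil$. Since $S^*\ge1$, the ratio is at least $(1-\theta)/(1+\theta)\ge1-\delta$.
\end{proof}

\subsection{Arbitrary Number of Frequencies}

For large $N$, we apply Lemma~\ref{lem:oracle} to one bin at a time and enforce the budgets through prices. Define
\begin{equation*}
\beta=\max_{q,k}\frac{p_q^{\max}(k)}{P_q},\qquad
c(\beta)=\max\Big\{1-\frac1e,\ 1-\frac{\sqrt\beta}{2}\Big\}.
\end{equation*}

\begin{thrm}\label{th:allN}
Consider an instance of precision $\kappa$ with any $Q$ and $N$, and with $\beta\le1$ as assumed above. For any $\delta\in(0,1/2)$, each of the following can be found deterministically in time $n^{O(\kappa^2/\delta^2)}$:
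\begin{enumerate}
\item a time-sharing allocation of value at least $(1-\delta)\Sts$;
\item a single allocation $\bp\in\cP$ with
\[
S(\bp)\ge(c(\beta)-\delta)\Sts\ge(1-1/e-\delta)S^*.
\]
\end{enumerate}
\end{thrm}
\begin{proof}
See Appendix~\ref{app:allN}.
\end{proof}

Part 1) gives the robust counterpart of optimal spectrum balancing without its exponential dependence on $Q$. Part 2) shows that time-sharing adds little when each mask is a small share of the budget.

\begin{corr}\label{cor:kappa}
In the spherical model with precision $\kappa$, an allocation with $S(\bp)\ge S^*/(2\kappa)$ can be found in time polynomial in the input length, with degree independent of $\kappa$.
\end{corr}
\begin{proof}
Multiply every radius by $\kappa$. The new instance has precision $2$. By \eqref{eq:sphere} and \eqref{eq:conc}, its objective $S'$ satisfies $S/\kappa\le S'\le S$. Apply Theorem~\ref{th:allN} with $\delta=1/10$.
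\end{proof}

\section{Limits of Efficient Power Allocation}\label{sec:limits}

The lower bounds hold in the spherical model with a single radius for all users and bins. All weights, budgets and masks equal one.

\subsection{Large Number of Frequencies}

\begin{thrm}\label{th:e}
For every $\gamma\in(0,1/e)$ there is a constant $\kappa$ such that, on spherical instances of precision $\kappa$ with $Q$ and $N$ part of the input, it is NP-hard to find $\bp\in\cP$ with $S(\bp)\ge(1-1/e+\gamma)S^*$.
\end{thrm}
\begin{proof}
See Appendix~\ref{app:e}.
\end{proof}

Unless $\mathrm P=\mathrm{NP}$, $1-1/e$ is therefore the supremum of the fractions that are attainable in polynomial time for every fixed precision. In particular, $N$ cannot be removed from the exponent in Theorem~\ref{th:fixedN}.

\subsection{Single Frequency and Increasing Precision}

The exponential time hypothesis (ETH) implies that 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ \cite{ipz}.

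\begin{thrm}\label{th:kappa}
Consider the spherical model with $N=1$.
\begin{enumerate}
\item Fix rationals $0<\gamma<b\le1$. For nominal gains in $\{0,1\}$ and precision $1+Q^b$, it is NP-hard to find $\bp\in\cP$ with $S(\bp)\ge S^*/Q^{b-\gamma}$. With radius zero, the same conclusion holds with $b=1$.
\item Under ETH there is $\delta_0>0$ such that, for every $\gamma\in(0,2)$, no algorithm attains $(1-\delta_0)S^*$ in time $n^{O(\kappa^{2-\gamma})}$.
\end{enumerate}
\end{thrm}
\begin{proof}
See Appendix~\ref{app:kappa}.
\end{proof}

Part 1) matches Corollary~\ref{cor:kappa}, and part 2) matches Theorem~\ref{th:fixedN}.

\begin{Remark}
It was suggested in \cite{source} that the uncertainty penalty could serve as a price that improves the equilibrium. Our lower bounds apply to every such scheme whose outcome is computable in polynomial time. For radius one and nominal gains in $[0,1]$, no such scheme can guarantee a fraction $Q^{-1/2+\gamma}$ of $S^*$ unless $\mathrm P=\mathrm{NP}$. Corollary~\ref{cor:kappa} guarantees a fraction of order $Q^{-1/2}$.
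\end{Remark}

\begin{Remark}
The shape of the uncertainty matters. If each gain varies separately by a fraction $c$ of its own value, the worst case merely multiplies the nominal gains by $1+c$, and the problem stays as hard as the nominal one. The enclosing ball of radius $c\|\bF_q(k)\|$ has precision $1+1/c$. It gives a more conservative objective, and it is that objective which our algorithms approximate.
\end{Remark}

\section{Conclusions}\label{sec:concl}

At fixed relative precision, the worst-case sum-rate of an arbitrary interference channel can be approximated within a constant that depends on neither the network size nor the precision. The best such constant is $1-1/e$ unless $\mathrm P=\mathrm{NP}$. It becomes one for a fixed number of frequencies, or with time-sharing under the stated masks. Better channel estimates increase the running time, and under ETH the exponent must grow essentially quadratically with the precision.

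The algorithms are centralized and their exponents are large. They do not approximate the nominal optimum or compute equilibria. A distributed implementation, and the best ratio for a given small $\kappa$, remain open.

\appendices

\section{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

We may take $\kappa$ and $1/\theta$ to be integers. Below, ``poly'' denotes a polynomial in $n$ and $\log(\kappa/(\theta\xi))$. On $\cP$, the functions $L$ and $\widehat S(\cdot,\bz)$ are $2^{\mathrm{poly}}$-Lipschitz, uniformly in $\bz\ge\mathbf0$, since every denominator is at least $\sigma_q^2(k)$.

\subsubsection*{Enumeration}
Move a maximizer of $L$ a fraction $2^{-\mathrm{poly}}$ of the way towards the interior point with entries $p_q^{\max}(k)/(2N)$. This gives $\bx$ with $L(\bx)\ge\max L-\xi/4$ such that $\cP$ contains a ball of radius $2^{-\mathrm{poly}}$ about $\bx$. In particular, all entries of $\bx$ lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.

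We run Algorithm~\ref{alg:search} for all $(Q\cdot\mathrm{poly})^N$ scales in this range and all multiples $V$ of $\xi/4$ in $[-\xi,2QN]$. Since $0\le\max L\le2QN$, in one run the scale fits $\bx$ and
\begin{equation}\label{eq:V}
L(\bx)-\xi/2\le V\le L(\bx)-\xi/4.
\end{equation}
We analyze that run.

\subsubsection*{Computing a projection}
Suppose that $(1+\theta)\widehat S(\bx,\bz)\ge S(\bx)$. By \eqref{eq:V}, $\bx$ satisfies the nonlinear constraint of $\cK(\bz)$ with slack at least $\xi/4$. Hence $\cK(\bz)$ contains a ball of radius $2^{-\mathrm{poly}}$.

Put $\zeta=\rho^2/(32N)$. In polynomial time, the ellipsoid method \cite{gls} finds $\tilde\bp\in\cK(\bz)$ whose squared $s$-distance to $\bz$ exceeds the minimum by at most $\zeta^2$. Let $\bp$ be the exact projection. Applying \eqref{eq:pyth} with $\tilde\bp$ in place of $\bx$ gives $\|\tilde\bp-\bp\|_s\le\zeta$. At other forecasts we stop the method after the same number of steps. Membership in $\cP$ is checked exactly, so every candidate is feasible.

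\subsubsection*{A successful branch}
Consider a forecast $\bz$ with $\|\bz-\bx\|_s^2\le2N$, as holds at the root. By Lemma~\ref{lem:key}, one of three cases occurs.

In the first case, a correction decreases the squared distance by at least $\rho^2$. Its finite-precision version decreases it by at least $\rho^2/8$.

In the second case, $\tilde\bp$ is found as above and $\|\bp-\bz\|_s>\rho/2$. By \eqref{eq:pyth},
\begin{align*}
\|\tilde\bp-\bx\|_s^2&\le\|\bp-\bx\|_s^2+2\zeta\sqrt{2N}+\zeta^2\\
&\le\|\bz-\bx\|_s^2-\rho^2/4+4N\zeta\\
&=\|\bz-\bx\|_s^2-\rho^2/8.
\end{align*}

In the third case, $\tilde\bp$ is found and $\|\bp-\bz\|_s\le\rho/2$. Then $\|\tilde\bp-\bz\|_s\le\rho$, so $\tilde\bp$ satisfies \eqref{eq:success}.

The first two cases can occur at most $16N/\rho^2$ times in succession. Thus some candidate satisfies \eqref{eq:success} with $V\ge\max L-3\xi/4$. From the candidates of all runs, return one that maximizes $(1+\theta)S-\ip{\bl}{\cdot}$ to within $\xi/4$. Each run visits $(QN+1)^{O(N/\rho^2)}$ forecasts, which gives the stated time. \qed

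\section{Proof of Theorem~\ref{th:allN}}\label{app:allN}

\subsubsection*{Part 1: Time-sharing}
Put
\[
\theta=\frac1{\lceil6/\delta\rceil},\qquad \eta=\frac{\theta}{QN^2},\qquad J=\Big\lceil\frac{7Q^2N^3}{\theta^3}\Big\rceil.
\]
Start with $\by^1=\mathbf0\in\mathbb R^Q$. In round $t=1,\dots,J$, round $\by^t$ down to a vector $\hat\by$ of multiples of $\theta/(QN)$, so that the prices have short encodings. Apply Lemma~\ref{lem:oracle} to each bin separately, with prices $\hat y_q/P_q$ and $\xi=\theta/N$. The admissible set of a one-bin instance is the box given by its masks, because $\beta\le1$. Collect the outputs in $\bp^t$ and set
\[
u_q^t=\frac1{P_q}\sum_kp_q^t(k)-1,\qquad \by^{t+1}=(\by^t+\eta\bu^t)^+.
\]
Note that $|u_q^t|\le N$.

Sum the guarantees over the bins and compare with any time-sharing allocation. Such an allocation meets the budgets on average, so $(1+\theta)S(\bp^t)-\ip{\hat\by}{\bu^t}\ge\Sts-\theta$. Undoing the rounding gives
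\begin{equation}\label{eq:round}
(1+\theta)S(\bp^t)-\ip{\by^t}{\bu^t}\ge\Sts-2\theta.
\end{equation}
Expanding the update gives
\begin{equation}\label{eq:drift}
0\le\|\by^{J+1}\|^2\le2\eta\sum_{t}\ip{\by^t}{\bu^t}+J\eta\theta.
\end{equation}
Since $\Sts\ge1$, these two inequalities imply
\[
\frac{1+\theta}{J}\sum_tS(\bp^t)\ge\Big(1-\frac{5\theta}2\Big)\Sts.
\]

It remains to check the budgets. By \eqref{eq:range} and \eqref{eq:round}, $\ip{\by^t}{\bu^t}\le3QN$. Then \eqref{eq:drift} gives $\|\by^{J+1}\|^2\le7J\eta QN$. Since $\by^{J+1}\ge\eta\sum_t\bu^t$,
\[
\frac1J\sum_tu_q^t\le\sqrt{\frac{7QN}{\eta J}}\le\theta.
\]
The uniform distribution on the allocations $\bp^t/(1+\theta)$ therefore meets every budget on average. By \eqref{eq:conc} and the monotonicity of $\Phi_{qk}$, its value is at least
\[
\frac{1-5\theta/2}{(1+\theta)^2}\,\Sts\ge(1-5\theta)\Sts.
\]
The $NJ$ one-bin calls take time $n^{O(\kappa^2/\delta^2)}$ in total.

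\subsubsection*{Part 2: A single allocation}
For each bin $k$, choose $t_k$ uniformly and independently from $\{1,\dots,J\}$. Put $\bp(k)=\bp^{t_k}(k)/(1+\theta)$ and
\[
r_q(k)=\log\big(1+p_q(k)/\Phi_{qk}(\bp)\big).
\]
Both $p_q(k)$ and $r_q(k)$ depend only on $t_k$. Hence $\mathbb E\,S(\bp)\ge(1-5\theta)\Sts$.

Each user now sorts its occupied bins by decreasing $r_q(k)/p_q(k)$. It keeps its powers in that order until its budget is exhausted, keeping only part of the last one if necessary. The result lies in $\cP$, and no interference has increased. By \eqref{eq:conc}, a bin in which the user keeps a fraction $a$ of its power still gives it rate at least $a\,r_q(k)$.

Fix $q$. For $\tau>0$ let
\[
Y_k(\tau)=\frac{p_q(k)}{P_q}\,\mathbf1\{r_q(k)>\tau p_q(k)\},\quad X(\tau)=\sum_kY_k(\tau).
\]
The power kept in bins with ratio above $\tau$ is $P_q\min\{1,X(\tau)\}$. So the rate of user $q$ before the reduction is $P_q\int_0^\infty X(\tau)\,d\tau$, and afterwards it is at least $P_q\int_0^\infty\min\{1,X(\tau)\}\,d\tau$.

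Fix $\tau$. The $Y_k$ are independent and lie in $[0,\beta]$, and $\mu=\mathbb EX\le1$. With $a=1-\mu+\sqrt\beta\mu>0$, we have the pointwise bounds
\begin{align}
\min\{1,X\}&\ge1-\prod_k(1-Y_k),\label{eq:min1}\\
\min\{1,X\}&\ge X-\frac{(X-1+a)^2}{4a}.\label{eq:min2}
\end{align}
The right side of \eqref{eq:min1} has mean at least $1-e^{-\mu}\ge(1-1/e)\mu$. For \eqref{eq:min2}, $\operatorname{Var}X\le\beta\mu$ gives
\[
\mathbb E(X-1+a)^2\le\beta\mu(1+\mu)\le2a\sqrt\beta\,\mu.
\]
So the right side of \eqref{eq:min2} has mean at least $(1-\sqrt\beta/2)\mu$.

Take whichever bound defines $c(\beta)$. Integrate its right side over $\tau$, multiply by $w_qP_q$, and sum over $q$. This gives a lower bound on the final objective whose mean is at least $c(\beta)(1-5\theta)\Sts$.

For each user, the integrand is a step function of $\tau$ with at most $NJ$ possible breakpoints. By independence, its conditional mean given any of the $t_k$ is computable in polynomial time. We can therefore fix $t_1,\dots,t_N$ in turn without decreasing the conditional mean. This makes the procedure deterministic. \qed

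\section{Proof of Theorem~\ref{th:e}}\label{app:e}

We use the following result of Chan \cite{chan}. Let $G$ be a finite abelian group and $h\ge3$. Let $\Pi\subsetneq G^h$ contain a subgroup whose uniform distribution is uniform on every pair of coordinates. Consider constraints $(v_1-a_1,\dots,v_h-a_h)\in\Pi$ on distinct variables $v_i$, with constants $a_i\in G$. For every $\gamma'>0$, it is NP-hard to distinguish instances in which a fraction $1-\gamma'$ of the constraints can be satisfied from those in which at most a fraction $|\Pi|/|G|^h+\gamma'$ can.

Take $G=\mathbb Z_g$ with $g$ prime, let $h=g+1$, and let $\Pi$ consist of the tuples with a zero entry. The tuples
\[
(y,\ x,\ x+y,\ \dots,\ x+(g-1)y),\qquad x,y\in\mathbb Z_g,
\]
form a subgroup of the required kind, and each has a zero entry. A constraint is now a clause ``$v_1=a_1$ or \dots\ or $v_h=a_h$''. Moreover,
\begin{equation}\label{eq:density}
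\frac{|\Pi|}{g^h}=1-\Big(1-\frac1g\Big)^{g+1}\longrightarrow1-\frac1e
\end{equation}
as $g\to\infty$. Let an instance have $m$ clauses, and let $M$ be the largest number that can be satisfied together.

\subsubsection*{Balancing the occurrences}
We split variables as in \cite{trevisan}. Let $A$ be a large constant integer and put $\Lambda=(Am^h)^2$. Replace a variable that occurs $d$ times by $d$ copies. Suppose that the variables of a clause have $d_1,\dots,d_h$ copies. Replace the clause by all $\prod_id_i$ choices of copies, each repeated $\lfloor\Lambda/\prod_id_i\rfloor$ times.

The new instance has polynomial size. It has $hm$ variables, each occurring at most $\Lambda$ times. Every old clause gives between $(1-1/A)\Lambda$ and $\Lambda$ new clauses. The new optimum $M'$ satisfies
\begin{equation}\label{eq:Mprime}
(1-1/A)\Lambda M\le M'\le\Lambda M.
\end{equation}
For the lower bound, give all copies of a variable its value in an optimal assignment. For the upper bound, give each old variable the value of an independent uniformly chosen copy. This satisfies at least $M'/\Lambda$ old clauses on average.

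\subsubsection*{The channel}
Create one user for each new clause and one bin for each new variable. Thus $Q\le m\Lambda$ and $N=hm$. A user is \emph{listed} in bin $k$ with value $a$ if its clause contains the literal ``$k=a$''.

The noise is $A$ in the bins where a user is listed and $A^2$ elsewhere. In each bin, the nominal gain is $A^2/\Lambda$ between two users listed with different values, and zero otherwise. The radius is $\epsilon=\Lambda^{-1/2}$. At most $\Lambda$ users are listed in a bin, so $\|\bF_q(k)\|\le A^2\epsilon$. The instance has the constant precision $\kappa=1+A^2$.

\subsubsection*{Lower bound on $S^*$}
Take an assignment that satisfies $M'$ clauses. Each corresponding user puts unit power in one bin where its literal is true, and the other users are silent. The active users of a bin share the same value, so there is no nominal interference between them. The uncertainty term is at most $\epsilon\sqrt\Lambda=1$. Hence
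\begin{equation}\label{eq:yes}
S^*\ge M'\log\Big(1+\frac1{A+1}\Big)\ge\frac{M'}{A+2}.
\end{equation}

\subsubsection*{Upper bound on $S^*$}
Take any $\bp\in\cP$, and let $W_k$ be the total power of the users listed in bin $k$. Assign to variable $k$ a value $a(k)$ whose users have total power at least $W_k/g$. Using $\log(1+x)\le x$, we bound the rate in three parts.

Users listed in bin $k$ with a value other than $a(k)$ see interference at least $A^2W_k/(g\Lambda)$. Their total rate in that bin is at most $g\Lambda/A^2$.

Each user receives at most $1/A^2$ in total from the bins where it is not listed.

All remaining rate goes to users whose clauses are satisfied by $a(\cdot)$, and each of them receives at most $1/A$. Therefore
\begin{equation}\label{eq:no}
S^*\le\frac{M'}A+\frac{(gh+1)m\Lambda}{A^2}.
\end{equation}

Combining \eqref{eq:Mprime}--\eqref{eq:no} gives
\[
\Big|\frac{A\,S^*}{m\Lambda}-\frac Mm\Big|\le\frac{gh+3}{A}.
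\]
Choose $g$ large, then $\gamma'$ small and $A$ large. By \eqref{eq:density}, an algorithm that attains $(1-1/e+\gamma)S^*$ then distinguishes the two cases of Chan's theorem. \qed

\section{Proof of Theorem~\ref{th:kappa}}\label{app:kappa}

In both parts, the users are the vertices of a graph with independence number $\alpha$. We write $r\sim q$ for adjacency. All noise levels equal one, and non-adjacent users have nominal gain zero.

\subsubsection*{Part 1}
Give adjacent users nominal gain one. Choose a rational radius $\epsilon\in[Q^{1/2-b},2Q^{1/2-b}]$, taking $\epsilon=1$ when $b=1/2$. Then $1+Q^b$ is a valid precision. Full power on a maximum independent set gives
\[
S^*\ge\alpha\log\Big(1+\frac1{1+\epsilon\sqrt Q}\Big)\ge\frac{\alpha}{2+\epsilon\sqrt Q}\ge\frac{\alpha}{4Q^{1-b}}.
\]
Conversely, since $p_q\le1$,
\[
S(\bp)\le\sum_{q:\,p_q>0}\frac{p_q}{p_q+\sum_{r\sim q}p_r}\le\alpha.
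\]
The last step is the weighted Caro--Wei bound. To see it, give each active user an independent exponential clock of rate $p_q$. The users whose clocks ring before those of all their neighbors form an independent set, and the sum above is its expected size.

An allocation within a factor $Q^{b-\gamma}$ of $S^*$ would thus determine $\alpha$ within a factor $4Q^{1-\gamma}$. Approximating $\alpha$ within $Q^{1-\gamma'}$ is NP-hard for every $\gamma'>0$ \cite{zuckerman}. For $\epsilon=0$ we have $\alpha\log2\le S^*\le\alpha$, and the same argument applies with $b=1$.

\subsubsection*{Part 2}
The quasilinear PCP theorem \cite{dinur} and the linear-size reductions of \cite{py} give constants $D$ and $\delta_1>0$ with the following property. A 3-SAT formula with $m$ clauses can be mapped in polynomial time to a number $\alpha_0$ and a graph of maximum degree $D$ on $Q\le m(\log m)^{O(1)}$ vertices. If the formula is satisfiable then $\alpha\ge\alpha_0$, and otherwise $\alpha\le(1-\delta_1)\alpha_0$.

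Give adjacent users a large constant nominal gain $A$, and take $\epsilon=1/(A\lceil\sqrt Q\rceil)$. The precision is $\kappa=O(\sqrt Q)$. The uncertainty term is at most $1/A$, so
\[
S^*\ge\alpha\log\Big(1+\frac{A}{A+1}\Big).
\]
For the converse, order the users by power, breaking ties arbitrarily. Those that rank above all their neighbors form an independent set, and each has rate at most $\log2$. Every other user has a neighbor with at least as much power, and so has rate at most $1/A$. Since $\alpha\ge Q/(D+1)$,
\[
S^*\le\alpha\log2+\frac QA\le\alpha\Big(\log2+\frac{D+1}{A}\Big).
\]

For large $A$, an allocation of value at least $(1-\delta_1/2)S^*$ therefore decides the formula. Here $n$ is polynomial in $Q$, so a running time of $n^{O(\kappa^{2-\gamma})}$ is $2^{O(Q^{1-\gamma/2}\log Q)}=2^{o(m)}$. This contradicts ETH, and the claim holds with $\delta_0=\delta_1/2$. \qed

\end{document}
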